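# THE VARIANCE OF PERMUTED REGENERATIVE ESTIMATORS AND THE CHOICE OF RETURN STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much variance is removed by permuting the pieces of a regenerative sample path between visits to a set $F$ of states. For a recurrent Markov chain on a countable state space, the variance of any square-integrable cycle function splits into nonnegative masses attached to finite words of states. In the limit, permutation removes exactly the masses of the words that meet $F$. For sample means we bound the remainder at every sample size, with a sharp constant that does not depend on the number of states. An Efron–Stein inequality, a guarantee for greedy selection of states, and a convergence rate for repeated two-state permutations follow. Under moment conditions we also obtain the asymptotic variance of the permuted estimator of the time-average variance in closed form, and this identifies the best return state.

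## 1 INTRODUCTION

The regenerative method of Crane and Iglehart (1975) cuts the path of a Markov chain at its visits to a return state $v$ and treats the resulting cycles as an i.i.d. sample. Every other state also produces regenerations, but the method ignores them. The choice of $v$ therefore matters. Glynn and Iglehart (1987) showed that it affects the precision of the regenerative variance estimator, and that the most frequently visited state need not be the best.

Calvin and Nakayama (1997, 1998) recovered some of the unused information by averaging an estimator over permutations of the cycles of a second state $w$. They proved that this cannot increase the variance. The reductions in their 1997 experiments range from zero to 86%, depending on $v$ and $w$. Later work gave central limit theorems for particular permuted estimators (Calvin and Nakayama 2000a), extensions to more than two states (Calvin and Nakayama 2000b), and related plug-in estimators (Calvin, Glynn and Nakayama 2006). For finite chains, using all states gives a minimum-variance unbiased estimator (Calvin, Glynn and Nakayama 1999). Three general questions remain. How much does a given set of states gain? How long must the run be to realize that gain? Which states should be used?

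In this paper we answer these questions for irreducible recurrent chains on countable state spaces. Let $\tilde\alpha_F$ be the sample mean of a square-integrable cycle function over $m$ cycles, averaged over all rearrangements at a set $F\ni v$. We construct nonnegative numbers $\nu_0$ and $\nu(u)$, indexed by words $u$ and independent of $F$, such that

$$m\operatorname{Var}\tilde\alpha_F\longrightarrow \nu_0+\sum_{u\text{ avoids }F}\nu(u).$$

Our main result is a finite-sample form of this limit. If each state of $F$ is visited by a cycle with probability at least $q$, then $m$ cycles realize all but a fraction $2/((m+1)q)$ of the limiting reduction. This holds however many states $F$ contains, and the constant 2 is best possible.

For the time-average variance estimator, under moment conditions, the sum over words becomes a Green function. The best return state then minimizes a mean detour time. For a birth–death chain it is a median of an explicit distribution.

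Our decomposition plays the role that the decomposition of Hoeffding (1948) plays for independent variables. Like Lyons and Zheng (1988), we use martingales in both directions of time. We also use ideas of Efron and Stein (1981) and Kipnis and Varadhan (1986). A recent preprint (arXiv:2612.42987) studies transition scores and conditional averages given the transition counts of a countable chain. That is our case $F=S$, and we claim no novelty for the limit $m\to\infty$ in that case.

Section 2 proves the decomposition and the finite-sample bound. Section 3 treats the choice of $F$, and Section 4 the time-average variance. Section 5 discusses computation. Section 6 compares our formula with the 1997 experiments.

## 2 OUR VARIANCE FORMULAS

Let $X$ be an irreducible recurrent Markov chain on a countable set $S$, with transition matrix $P$ and $X_0=v$. A *cycle* is the path $C=(X_0,\dots,X_\tau)$ up to the first return to $v$. Let $h$ be a real function of a cycle with $Eh(C)^2<\infty$. The standard estimator of $\alpha=Eh(C)$ from $m$ cycles is

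$$\hat\alpha=\frac1m\sum_{k=1}^m h(C_k).$$

**Example 1** The function $h$ may be a power of a cumulative reward, a discounted reward, a cycle maximum, or the indicator that the cycle enters a failure set, provided its second moment is finite. ∎

Let $v\in F\subseteq S$. Cutting the simulated path at its visits to $F$ produces *$F$-segments*. Let $\mathcal G_F$ be the σ-field generated by the multiset of these segments. Each atom of $\mathcal G_F$ is a finite set of equally likely paths. The *permuted estimator*

$$\tilde\alpha_F=E[\hat\alpha\mid\mathcal G_F]$$

is the average of $\hat\alpha$ over that set. It is unbiased and does not involve $P$. We have $\tilde\alpha_{\{v\}}=\hat\alpha$, and $\mathcal G_{F'}\subseteq\mathcal G_F$ when $F\subseteq F'$. Enlarging $F$ therefore cannot increase the variance.

Let $g(x)$ be the expected number of visits to $x$ at times $0,\dots,\tau-1$. This is an invariant measure with $g(v)=1$. The reversed matrix $P^*(x,y)=g(y)P(y,x)/g(x)$ is irreducible and recurrent. For a path with $x_0=v$,

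$$\prod_{i=1}^tP(x_{i-1},x_i)=g(x_t)\prod_{i=1}^tP^*(x_i,x_{i-1}).\tag{1}$$

In particular, a cycle read backward is a cycle of $P^*$.

A *word* is a nonempty sequence $u=(u_1,\dots,u_\ell)$ in $S\setminus\{v\}$ whose weight

$$p(u)=g(u_1)\prod_{i<\ell}P(u_i,u_{i+1})=g(u_\ell)\prod_{i<\ell}P^*(u_{i+1},u_i)$$

is positive. A *coefficient system* consists of a function $\varphi_0(a,b)$ and a function $\varphi_u(a,b)$ for each word, satisfying

$$\sum_bP(a,b)\varphi_0(a,b)=0,\qquad \sum_aP^*(u_1,a)\varphi_u(a,b)=\sum_bP(u_\ell,b)\varphi_u(a,b)=0.$$

Its *masses* are

$$\nu_0=\sum_{a,b}g(a)P(a,b)\varphi_0(a,b)^2,\qquad \nu(u)=p(u)\sum_{a,b}P^*(u_1,a)P(u_\ell,b)\varphi_u(a,b)^2.$$

Throughout, we ignore arguments and paths of zero weight.

**Theorem 1** *The formula*

$$h(C)-\alpha=\sum_{t=0}^{\tau-1}\varphi_0(X_t,X_{t+1})+\sum_{1\le i\le j<\tau}\varphi_{(X_i,\dots,X_j)}(X_{i-1},X_{j+1})\tag{2}$$

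*is a linear bijection between centered square-integrable cycle functions and coefficient systems of finite total mass. Moreover,*

$$\operatorname{Var}h(C)=\nu_0+\sum_u\nu(u).$$

**Proof.** We use one standard fact twice. Let a chain $Y$ start at a fixed state and stop at the a.s. finite first time $T\ge1$ at which it is in $v$. Every square-integrable Hilbert-valued function $\zeta$ of the stopped path has a unique expansion

$$\zeta=E\zeta+\sum_{t<T}\psi_{(Y_0,\dots,Y_t)}(Y_{t+1})$$

in which each $\psi_y$ is centered under the next step and

$$E\|\zeta-E\zeta\|^2=\sum_y\Pr(y)\,E\|\psi_y\|^2.$$

Here $y$ ranges over initial pieces of the path that have not yet stopped. The terms are the increments of the Doob martingale of $\zeta$. Conversely, any centered family for which the last sum is finite defines an $L^2$-bounded martingale, and hence such a $\zeta$.

First apply this to $h$. Now fix $x\ne v$. By (1), an initial piece $y$ ending at $x$ has probability $g(x)$ times the probability that the $P^*$-chain from $x$, stopped at $v$, traces $y$ backward. Thus $y\mapsto\psi_y$ is a square-integrable function of that stopped chain. Its values lie in the Hilbert space of centered functions in $L^2(P(x,\cdot))$.

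Apply the fact again to this function. Call its mean $\varphi_0(x,\cdot)$. Call $\varphi_u(a,\cdot)$ the increment made when the reversed chain has traced $u$ backward from $u_\ell=x$ and then steps to $a$. For $x=v$, put $\varphi_0(v,\cdot)=\psi_{(v)}$. Substitution gives (2). Both expansions are bijective and preserve squared norms. Since $g(x)$ times the probability of tracing $u$ backward is $p(u)$, the variance formula follows. ∎

Define

$$W(F)=\nu_0+\sum_{u\text{ avoids }F}\nu(u),\qquad D(F)=\sum_{u\text{ meets }F}\nu(u),$$

so that $W(F)+D(F)=\operatorname{Var}h(C)$. For $w\in F\setminus\{v\}$, let $\nu_F(w)$ be the total mass of the words in which the first letter that belongs to $F$ is $w$. These numbers sum to $D(F)$. Let $q_w>0$ be the probability that a cycle visits $w$, and set

$$\varepsilon_m(F)=\sum_{w\in F\setminus\{v\}}\nu_F(w)\min\Big\{1,\frac{2}{(m+1)q_w}\Big\}.$$

**Theorem 2** *For every $m\ge1$ and every finite or infinite set $F\ni v$,*

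$$W(F)\le m\operatorname{Var}\tilde\alpha_F\le W(F)+\varepsilon_m(F).\tag{3}$$

*As $m\to\infty$, we have $\varepsilon_m(F)\to0$ and $\sqrt m(\tilde\alpha_F-\alpha)\Rightarrow N(0,W(F))$.*

The idea of the proof is to exchange the tails of two cycles at a common state. Any function that changes sign under such an exchange has conditional mean zero. We use functions of this kind to cancel most of the contribution of the words that meet $F$. Each word is cut at its first letter in $F$. This makes the errors from different states orthogonal within a cycle, so that no factor depending on $|F|$ appears.

Write $h-\alpha=h^0+h^1$, where $h^1$ collects the terms of (2) whose words meet $F$. By Theorem 1, $h^0$ and $h^1$ are centered and orthogonal, with variances $W(F)$ and $D(F)$. Put

$$A=\sum_kh^0(C_k),\qquad B=\sum_kh^1(C_k).$$

Every term of $h^0$ lies within one $F$-segment, so $A$ is $\mathcal G_F$-measurable.

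For $w\in F\setminus\{v\}$, let $\gamma=(Y_0,\dots,Y_\rho)$ be a $P^*$-path from $w$, stopped at its first positive time in $F$. Let $\eta=(Y'_0,\dots,Y'_{\rho'})$ be an independent $P$-path from $w$, stopped at $v$. Define

$$\Phi_w(\gamma,\eta)=\sum_{0\le i<\rho}\ \sum_{0\le j<\rho'}\varphi_{(Y_i,\dots,Y_1,w,Y'_1,\dots,Y'_j)}(Y_{i+1},Y'_{j+1}).$$

The terms are martingale differences in $i$ for fixed $\eta$, and in $j$ for fixed $\gamma$. They are therefore orthogonal. Each word counted by $\nu_F(w)$ arises for exactly one pair $(i,j)$, with probability $p(u)/g(w)$. Hence $\Phi_w$ is centered in each argument separately, and

$$g(w)E\Phi_w^2=\nu_F(w).\tag{4}$$

Suppose a cycle visits $F\setminus\{v\}$ at time $t$. Let $\gamma_t$ be the $F$-segment that ends at time $t$, read backward, and let $\eta_t=(X_t,\dots,X_\tau)$. For a family of functions $\Psi=(\Psi_w)$, put

$$\mathcal I(\Psi)(C)=\sum_{t:\,X_t\in F\setminus\{v\}}\Psi_{X_t}(\gamma_t,\eta_t).$$

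Grouping the terms of (2) by the position of their first letter in $F$ gives $h^1=\mathcal I(\Phi)$.

**Lemma 1** *Suppose each $\Psi_w$ is centered in $\gamma$ for every $\eta$, and $\sum_wg(w)E\Psi_w^2<\infty$. Then*

$$E\,\mathcal I(\Psi)=0,\qquad E\,\mathcal I(\Psi)^2=\sum_wg(w)E\Psi_w^2.$$

**Proof.** Read the cycle backward. At a visit to $w$, the path $\eta_t$ is already known and $\gamma_t$ is the next segment. By the strong Markov property for $P^*$, the summands are martingale differences. The expected number of visits to $w$ with $\eta_t=\eta$ is $g(w)\Pr(\eta)$. Summing the conditional variances proves the lemma. ∎

**Lemma 2** *There is a decomposition $B=U+\sum_{w\in F\setminus\{v\}}R_w$, with $R_w=0$ when the path does not visit $w$, such that*

$$E[R_w\mid\mathcal G_{\{v,w\}}]=0,\qquad EU^2\le m\,\varepsilon_m(F),\qquad ER_w^2\le m\,\nu_F(w).$$

**Proof.** *Construction.* Let $H_w$ be the set of indices of the cycles that visit $w$. For $l\in H_w$, let $\eta^{l,w}$ be the part of $C_l$ from its first visit to $w$ onward. A superscript $k$ on $\gamma_t$ and $\eta_t$ refers to $C_k$. Define

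$$R_w=\frac1{|H_w|+1}\sum_{\substack{k,l\in H_w\\k\ne l}}\ \sum_{t:\,C_k(t)=w}\big[\Phi_w(\gamma^k_t,\eta^k_t)-\Phi_w(\gamma^k_t,\eta^{l,w})\big].$$

Fix $k,l,t$. On the paths for which this summand is present, exchanging $\eta_t^k$ with $\eta^{l,w}$ is an involution. It preserves the multiset of $\{v,w\}$-segments, the set $H_w$, and $\gamma^k_t$. It reverses the sign of the summand. Thus $R_w$ sums to zero on every atom of $\mathcal G_{\{v,w\}}$.

Subtracting the $R_w$ from $B$ leaves $U=\sum_kU_k$, where $U_k=\mathcal I(\Psi^k)(C_k)$ and

$$\Psi^k_w(\gamma,\eta)=\frac{2\Phi_w(\gamma,\eta)+\sum_{l\in H_w\setminus\{k\}}\Phi_w(\gamma,\eta^{l,w})}{|H_w\setminus\{k\}|+2}.\tag{5}$$

The family $\Psi^k$ depends only on the cycles other than $C_k$. The moment calculation below shows that Lemma 1 applies conditionally on those cycles. In particular, $U_k$ has conditional mean zero given them.

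*Reduction to one state.* Let $U_k=\sum_IU_{k,I}$ be the Hoeffding decomposition with respect to the independent cycles, indexed by $I\subseteq\{1,\dots,m\}$. Only sets containing $k$ occur. Orthogonality and the Cauchy–Schwarz inequality give

$$EU^2\le\sum_k\sum_{I\ni k}|I|\,EU_{k,I}^2=\sum_k\Big(EU_k^2+\sum_{l\ne k}E\operatorname{Var}_lU_k\Big),$$

where $\operatorname{Var}_l$ is the variance over $C_l$ with everything else fixed.

The quantity $E\operatorname{Var}_lU_k$ is half the mean squared change in $U_k$ when $C_l$ is resampled. Apply Lemma 1 both to $\Psi^k$ and to its change under this resampling. We obtain

$$EU^2\le\sum_k\sum_wg(w)\Big(E(\Psi_w^k)^2+\sum_{l\ne k}E\operatorname{Var}_l\Psi_w^k\Big),\tag{6}$$

where the arguments $\gamma,\eta$ are independent of all the cycles.

*Calculation for one state.* Fix $k$ and $w$. Write $q=q_w$ and $K=|H_w\setminus\{k\}|$, so that $K$ is binomial $(m-1,q)$. Given $H_w$, the paths $\eta^{l,w}$ are independent copies of $\eta$. The terms in the numerator of (5) are therefore orthogonal. Measured in units of $E\Phi_w^2$,

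$$E(\Psi_w^k)^2=E\frac{K+4}{(K+2)^2}.$$

For $m\ge2$, split $\operatorname{Var}_l$ by conditioning on whether $C_l$ visits $w$. With $K'$ binomial $(m-2,q)$, and in the same units,

$$E\operatorname{Var}_l\Psi_w^k=qE\frac1{(K'+3)^2}+q(1-q)E\Big[(K'+4)\Big(\frac1{K'+2}-\frac1{K'+3}\Big)^2\Big].$$

Use the identity $(m-1)qE\phi(K'+1)=E[K\phi(K)]$ to get

$$\sum_{l\ne k}E\operatorname{Var}_l\Psi_w^k=E\Big[\frac K{(K+2)^2}+d(K)\Big],\qquad d(K)=\frac{(1-q)K(K+3)}{(K+1)^2(K+2)^2}.\tag{7}$$

This also holds for $m=1$, when $K=0$. The bracket in (6) thus equals $\theta E\Phi_w^2$, where

$$\theta=E\Big[\frac2{K+2}+d(K)\Big].$$

We have $d(0)=0$ and $d(K)\le(1-q)/((K+1)(K+2))$, so $\theta\le1$.

Next let $J$ be binomial $(m+1,q)$. Then

$$\frac{\Pr(K=j)}{(j+1)(j+2)}=\frac{\Pr(J=j+2)}{m(m+1)q^2}.$$

Consequently

$$m(m+1)q^2\,\theta\le E[(2J-1-q)\mathbf 1\{J\ge2\}]\le2mq-(1-q)+(1+q)(1-q)^{m+1}\le2mq.$$

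Hence $\theta\le2/((m+1)q)$. Together with (4) and (6), this proves the bound on $EU^2$.

Finally, $R_w$ has the same form as $U$, with a single nonzero component $\Phi_w-\Psi_w^k$. In our units this component has second moment $E[(K^2+K)/(K+2)^2]$, and its conditional variances are again given by (7). The argument for (6) now yields

$$ER_w^2\le m\,\nu_F(w)\,E\Big[\frac K{K+2}+d(K)\Big]\le m\,\nu_F(w).\qquad∎$$

**Proof of Theorem 2.** On an atom of $\mathcal G_F$ only finitely many $R_w$ are nonzero. Since $\mathcal G_F\subseteq\mathcal G_{\{v,w\}}$, Lemma 2 gives

$$m(\tilde\alpha_F-\alpha)=A+E[B\mid\mathcal G_F]=A+E[U\mid\mathcal G_F].$$

The two terms are orthogonal, because $A$ is $\mathcal G_F$-measurable and $E[AB]=0$. The first has variance $mW(F)$, and the second has second moment at most $m\varepsilon_m(F)$. This proves (3). Dominated convergence gives $\varepsilon_m(F)\to0$. The limit law then follows from the central limit theorem for the i.i.d. sum $A$. ∎

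Rare states in $F$ do no harm. By monotonicity, the upper bound in (3) may be replaced by the upper bound for any subset of $F$ that contains $v$.

**Example 2** We show that the constant 2 is sharp. Let $S=\{v,w,+,-\}$ and $F=\{v,w\}$. From $v$ the chain moves to $w$ with probability $q$ and otherwise stays at $v$. From $w$ it moves to each of $v,+,-$ with probability $1/3$, and from $\pm$ it returns to $w$.

Put $\chi(\pm)=\pm1$ and $\chi=0$ elsewhere, and let $h=\sum_{i<j}\chi(X_i)\chi(X_j)$. Its nonzero coefficients are $\varphi_u(a,b)=\chi(a)\chi(b)$, for the words that begin and end with $w$. Thus $W(F)=0$.

Suppose that $N$ cycles visit $w$. The number of loops $(w,\pm,w)$ is a sum of $N$ independent geometric variables of mean 2, so the expected number of pairs of loops is $2N(N+1)$. In particular $\operatorname{Var}h=4q$. A uniform rearrangement puts two given loops in the same cycle with probability $2/(N+1)$. The signs are independent, so

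$$\frac{m\operatorname{Var}\tilde\alpha_F}{\operatorname{Var}h}=\frac2{mq}\,E\frac N{N+1},\qquad N\sim\text{binomial}(m,q).$$

For $q=1$ the upper bound in (3) is attained for every $m$. For each fixed $q$, the ratio of $m\operatorname{Var}\tilde\alpha_F$ to that bound tends to 1. ∎

## 3 CHOOSING THE STATES

The function $D(F)$ is a weighted coverage function: each state covers the words in which it occurs. It is therefore increasing, subadditive and submodular, with $D(\{v\})=0$. Theorem 2 compares it with the actual reduction

$$\Delta_m(F)=m(\operatorname{Var}\hat\alpha-\operatorname{Var}\tilde\alpha_F).$$

**Corollary 1** *Let $M\subseteq S\setminus\{v\}$, and suppose that $2/((m+1)q_w)\le\delta<1$ for all $w\in M$.*

*(a) The two-state reductions control the joint reduction:*

$$\Delta_m(M\cup\{v\})\le\frac1{1-\delta}\sum_{w\in M}\Delta_m(\{v,w\}).$$

*(b) Let $M$ be finite and $k\le|M|$. Form $F_k$ from $\{v\}$ by adding, $k$ times, a new state of $M$ that increases $D$ the most. Then*

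$$\Delta_m(F_k)\ge(1-\delta)(1-1/e)\max_{M'\subseteq M,\ |M'|\le k}\Delta_m(M'\cup\{v\}).$$

**Proof.** For $v\in F\subseteq M\cup\{v\}$, Theorem 2 gives $(1-\delta)D(F)\le\Delta_m(F)\le D(F)$. Part (a) follows from the subadditivity of $D$. For (b), we use the theorem of Nemhauser, Wolsey and Fisher (1978). It states that, under a cardinality constraint, the greedy algorithm attains at least $1-1/e$ times the maximum of an increasing submodular function that vanishes on the empty set. ∎

Nothing more can be said about $D$ in general, because every coverage function occurs.

**Proposition 1** *Let $M_1,\dots,M_N$ be nonempty subsets of a finite set $M$, and let $c_1,\dots,c_N\ge0$. There are a finite chain and a square-integrable $h$ such that*

$$D(F)=\sum_ic_i\mathbf 1\{F\cap M_i\ne\emptyset\}\quad\text{for all }F\ni v.$$

**Proof.** Let the chain move to a uniformly chosen state of $S=M\cup\{v,+,-\}$ at each step. Then $g=1$ and $P^*=P$. Choose distinct words $u^i$ of odd lengths $\ell_i$ such that the set of letters of $u^i$ is $M_i$. With $\chi$ as in Example 2, put

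$$\varphi_{u^i}(a,b)=\tfrac12\sqrt{c_i}\,|S|^{(\ell_i+1)/2}\chi(a)\chi(b),$$

and let all other coefficients vanish. Then $\nu(u^i)=c_i$, and Theorem 1 supplies $h$. ∎

When all $c_i=1$, this construction has rational coefficients and can be carried out in polynomial time. Feige (1998) proved that maximum $k$-coverage cannot be approximated in polynomial time within any constant factor greater than $1-1/e$, unless P = NP. The same therefore holds for maximizing $D$ when $h$ is specified by its nonzero coefficients.

## 4 APPLICATION TO THE REGENERATIVE VARIANCE

Now let the chain be positive recurrent, with stationary distribution $\pi=g/E\tau$. Let $f$ be $\pi$-integrable, and put $r=\pi f$, $f_c=f-r$ and $Z=\sum_{t<\tau}f_c(X_t)$. The time-average variance is $\sigma^2=EZ^2/E\tau$. For each return state under consideration we assume

$$E\tau^2<\infty,\qquad E\Big(\sum_{t<\tau}|f_c(X_t)|\Big)^4<\infty,\qquad\sigma^2>0.\tag{8}$$

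The moment conditions always hold when $S$ is finite.

Let $n=\sum_k\tau_k$ be the run length and $\hat r=r+\sum_kZ_k/n$ the sample average of $f$. The standard and permuted variance estimators are

$$\hat\sigma^2=\frac1n\sum_k\big(Z_k-(\hat r-r)\tau_k\big)^2,\qquad\tilde\sigma_F^2=E[\hat\sigma^2\mid\mathcal G_F].$$

Let $T_y=\min\{t\ge0:X_t=y\}$. For a $\pi$-integrable function $\phi$ with $\pi\phi=0$, define

$$\Gamma_v\phi(x)=E_x\sum_{t<T_v}\phi(X_t).$$

Replacing $v$ by another state $v'$ changes $\Gamma_v\phi$ only by a constant. To see this, sum $\phi$ up to the first visit to $v'$ after $T_v$. The mean of this sum is $\Gamma_v\phi(x)+\Gamma_{v'}\phi(v)$. The sum also consists of the part before $T_{v'}$ and a number of complete $v'$-cycles. That number is a stopping time of finite mean, so Wald's identity shows that the mean is also $\Gamma_{v'}\phi(x)$.

Put $\beta_v=\Gamma_vf_c$, which is $\pi$-integrable by (8). Define

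$$\beta=\beta_v-\pi\beta_v,\qquad s(x)=\operatorname{Var}_x\beta(X_1).$$

Define $\beta_v^*$, $\beta^*$ and $s^*$ in the same way from $P^*$. The Doob martingale of $Z$ has increments $\beta(X_{t+1})-P\beta(X_t)$, so $\pi s=\sigma^2$. Reversing the cycle gives $\pi s^*=\sigma^2$. Finally, put $e_v=\Gamma_v(s-\sigma^2)$ and

$$V_0=\sum_x\pi(x)\operatorname{Var}_x\big[\beta(X_1)^2+2\beta^*(x)\beta(X_1)+e_v(X_1)\big].$$

None of $\beta,\beta^*,s,s^*,V_0$ depends on $v$. Let $G_F(x,y)$ be the expected number of visits to $y$, starting from $x$, before the chain is first in $F$. It is zero when $x\in F$.

**Theorem 3** *Under (8), for every $F\ni v$ we have $\sqrt{mE\tau}\,(\tilde\sigma_F^2-\sigma^2)\Rightarrow N(0,V(F))$, where*

$$V(F)=V_0+4\sum_{x,y}\pi(x)\,s^*(x)\,G_F(x,y)\,s(y).\tag{9}$$

*In particular, $V(F)$ does not depend on which member of $F$ is the return state.*

**Proof.** The variables $n$ and $\hat r$ are $\mathcal G_F$-measurable, and $\hat r-r=O_p(m^{-1/2})$. The sample means of $Z_k\tau_k$ and $\tau_k^2$ converge in $L^1$ to their expectations. So do their conditional expectations given $\mathcal G_F$. Expanding the square in $\hat\sigma^2$ therefore gives

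$$n(\tilde\sigma_F^2-\sigma^2)=E\Big[\sum_kh(C_k)\Bigm|\mathcal G_F\Big]+o_p(\sqrt m),$$

where

$$h=Z^2-\sigma^2\tau-2\lambda Z,\qquad\lambda=E[Z\tau]/E\tau.$$

This $h$ is centered and square integrable. Theorem 2 gives the limit law with $V(F)=W(F)/E\tau$. It remains to find the coefficients of $h$.

Condition on an initial piece $(X_0,\dots,X_t)$ ending at $x$, and write $z=\sum_{i\le t}f_c(X_i)$. Given $X_{t+1}=b$, the remaining part of $Z$ has mean $\beta_v(b)$ and variance $E_b\sum_{i<T_v}s(X_i)$. Up to terms that do not depend on $b$, the conditional mean of $h$ is thus

$$2(z-\lambda)\beta_v(b)+\beta_v(b)^2+e_v(b).\tag{10}$$

As a function of the reversed chain from $x$, the variable $z$ has mean $f_c(v)+\beta_v^*(x)$. Its martingale increment on a step from $u_1$ to $a$ is $\beta^*(a)-P^*\beta^*(u_1)$. The construction in Theorem 1 now gives

$$\varphi_u(a,b)=2\,[\beta^*(a)-P^*\beta^*(u_1)]\,[\beta(b)-P\beta(u_\ell)].$$

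Hence $\nu(u)=4p(u)s^*(u_1)s(u_\ell)$. The weights of the words from $x$ to $y$ that avoid $F$ sum to $g(x)G_F(x,y)$. This gives the second term of (9).

For the first term, write $Z\tau=\sum_{t<\tau}Z$ and split each copy of $Z$ after time $t$. Then

$$E[Z\tau]=\sum_xg(x)\,[f_c(v)+\beta_v^*(x)+P\beta_v(x)],$$

so $\lambda=f_c(v)+\pi\beta_v^*+\pi\beta_v$. Replacing $z$ by its mean in (10) yields $\beta(b)^2+2\beta^*(x)\beta(b)+e_v(b)$, up to terms that do not depend on $b$. Therefore $\nu_0/E\tau=V_0$. ∎

To interpret (9), introduce the probability distributions

$$\mu(x)=\pi(x)s(x)/\sigma^2,\qquad\mu^*(x)=\pi(x)s^*(x)/\sigma^2.$$

They record where the variance is generated, forward and backward in time. Let $H(x,y)=E_xT_y$, and let $\kappa(x,y)=H(x,y)+H(y,x)$ be the commute time.

**Corollary 2** *Assume (8) for every return state.*

*(a) If $\xi^*\sim\mu^*$ and $\xi\sim\mu$ are independent, then*

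$$V(\{v\})=V_0+4\sigma^4\,E\big[H(\xi^*,v)+H(v,\xi)-H(\xi^*,\xi)\big].$$

*Thus the best return states for the standard estimator are those that minimize the mean detour on a trip from $\xi^*$ to $\xi$.*

*(b) For a birth–death chain, the best return states are exactly the medians of $\mu$.*

*(c) Let the chain be finite and reversible, and let $F$ consist of $k$ independent draws from $\mu$. With $\xi,\xi'$ independent and distributed as $\mu$,*

$$E\,V(F)\le V_0+\frac{2\sigma^4}{k}E\kappa(\xi,\xi').$$

**Proof.** (a) For $\phi=\mathbf 1_{\{y\}}-\pi(y)$, the difference $\Gamma_v\phi-\Gamma_y\phi$ is constant. Evaluating it at $x$ and at $v$ gives the classical identity

$$G_{\{v\}}(x,y)=\pi(y)\,[H(x,v)+H(v,y)-H(x,y)].\tag{11}$$

Substitute this in (9).

(b) The chain is reversible, so $\mu^*=\mu$. Commute times add along the line. Part (a) therefore gives

$$V(\{v+1\})-V(\{v\})=4\sigma^4\kappa(v,v+1)\big(2\mu\{x:x\le v\}-1\big),$$

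and the sign of the last factor locates the minima.

(c) Let $\mathcal E(\phi)=\sum_x\pi(x)\phi(x)(I-P)\phi(x)$. On signed measures of total mass zero,

$$\|\omega\|^2=\sup_\phi\{2\omega\phi-\mathcal E(\phi)\}$$

defines a Hilbert norm. By (11), point masses satisfy $\|\delta_x-\delta_y\|^2=\kappa(x,y)$. Since $G_F$ inverts $I-P$ on $S\setminus F$, formula (9) gives

$$\frac{V(F)-V_0}{4\sigma^4}=\sup_{\phi|_F=0}\{2\mu\phi-\mathcal E(\phi)\}\le\|\mu-\hat\mu\|^2,$$

where $\hat\mu$ is the empirical distribution of the $k$ draws. The right side has mean $E\|\delta_\xi-\delta_{\xi'}\|^2/(2k)$. ∎

Part (b) of Corollary 1 has an asymptotic counterpart here, since $V(\{v\})-V(F)=D(F)/E\tau$. Supermodularity of related Green-function sums has been used for leader selection in control theory (Clark, Bushnell and Poovendran 2014). All of these selection rules depend on the chain. We do not analyze the effect of estimating them from a pilot run.

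**Example 3** Consider the uniformized M/M/1 queue length with traffic intensity $\rho<1$ and $f(x)=x$. The chain moves up with probability $\rho/(1+\rho)$. Otherwise it moves down, or stays in place at 0. Here $\beta_0(x)$ is proportional to $x(x+1)$, so $\mu(x)$ is proportional to $(2x+1)^2\rho^x$.

For $\rho=1/2$ the best return state is 3. As $\rho\to1$ it is asymptotic to $c/(1-\rho)$, where $c\approx2.67$ is the median of the gamma distribution with shape 3 and unit scale. The best state thus lies well above the mean queue length, far from the customary choice of the empty system. ∎

## 5 COMPUTATION AND STORAGE

Drawing a uniform path from an atom of $\mathcal G_F$ amounts to sampling an Eulerian tour; see Kandel et al. (1996) and Anari (2026). For two states it is simple. Cut the cycles that visit $w$ at all their visits to $w$. Match the initial and final pieces at random, and shuffle the $w$-to-$w$ pieces together with $|H_w|-1$ dividers that assign them to cycles. We now show that repeating this step is enough.

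Give each visited state $w\in F\setminus\{v\}$ an independent Poisson clock of rate one. When the clock of $w$ rings, replace the path by a uniform draw from its atom of $\mathcal G_{\{v,w\}}$. Let $\tilde\alpha_{F,t}$ be the time average of $\hat\alpha$ along this process over $[0,t]$. Each state is used $t$ times on average.

**Theorem 4** *In the setting of Section 2, $\tilde\alpha_{F,t}$ is unbiased. For all $m\ge1$ and $t>0$,*

$$m\operatorname{Var}\tilde\alpha_{F,t}\le W(F)+\Big(\sqrt{\varepsilon_m(F)}+\sqrt{2D(F)/t}\Big)^2.$$

**Proof.** Fix an atom of $\mathcal G_F$ with its uniform distribution, and write $E_w=E[\,\cdot\mid\mathcal G_{\{v,w\}}]$. On this finite set the process is stationary and reversible. Its generator is $-L$, where $L=\sum_w(I-E_w)$. Stationarity gives unbiasedness.

Let $R=\sum_wR_w$, as in Lemma 2. Since $E_wR_w=0$, every function $\phi$ on the atom satisfies

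$$|\langle R,\phi\rangle|=\Big|\sum_w\langle R_w,(I-E_w)\phi\rangle\Big|\le\Big(\sum_w\|R_w\|^2\Big)^{1/2}\langle\phi,L\phi\rangle^{1/2}.$$

Thus $R$ is orthogonal to the kernel of $L$, and $\langle R,L^{-1}R\rangle\le\sum_w\|R_w\|^2$. The time average of $R$ has second moment

$$\frac2{t^2}\int_0^t(t-y)\langle R,e^{-yL}R\rangle\,dy\le\frac2t\langle R,L^{-1}R\rangle.$$

Averaging over the atoms and using Lemma 2 bounds this by $2mD(F)/t$.

By stationarity, the time average of $U$ has second moment at most $m\varepsilon_m(F)$. The variable $A$ is constant along the process and is orthogonal to the time average of $B=U+R$. The triangle inequality finishes the proof. ∎

Theorem 4 does not assert that the path itself becomes uniformly distributed, and this can fail. Take $m=1$ and the cycle $(v,x,a,y,x,b,y,v)$. No rearrangement at $v$ and one other state changes it. Yet exchanging $a$ and $b$ preserves all transition counts.

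Suppose that $h$ can be evaluated in constant time from a fixed number of cycle sums. Store each cycle in a balanced tree with subtree sums, and keep a list of the visits to each state. The order of the cycles need not be stored. A step at a state with $n_w$ visits then takes $O(n_w)$ splits and joins, each of cost $O(\log n)$. For a run of length $n$, computing $\tilde\alpha_{F,t}$ takes $O(n+tn\log n)$ expected operations and $O(n)$ storage.

## 6 NUMERICAL COMPARISON

Calvin and Nakayama (1997) experimented with the Ehrenfest urn on $\{0,\dots,8\}$ and $f(x)=x$. For this chain,

$$\beta(x)=\beta^*(x)=4(x-4),\qquad s(x)=x(8-x),\qquad\sigma^2=14.$$

Also $e_v(x)=-2(x-4)^2$ up to a constant, which gives

$$V_0=225\sum_x\pi(x)(x-4)^2x(8-x)=4725.$$

The distribution $\mu$ is that of one plus a binomial $(6,1/2)$ variable. Its median is 4, the state they found to be best.

Their estimator permutes only the $w$-cycles, and ours is its conditional expectation given $\mathcal G_{\{v,w\}}$. In their formula (8), only the sum that pairs neighboring cycles fails to be $\mathcal G_{\{v,w\}}$-measurable. Its normalized contribution is $O(1/m)$ in $L^1$, so the two estimators have the same limit law.

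They used 1,000 cycles per run. Theorem 3 therefore predicts a variance of about $\pi(v)V(\{v,w\})/1000$. Table 1 compares this with their reported values. No parameter has been fitted.

**Table 1: Predicted and Reported Variances for the Ehrenfest Urn**

| $w$ | $v=1$, predicted | $v=1$, reported | $v=2$, predicted | $v=2$, reported | $v=4$, predicted | $v=4$, reported |
|---|---|---|---|---|---|---|
| 0 | 1.35 | 1.35 | 1.70 | 1.72 | 1.72 | 1.75 |
| 1 | 1.35 | 1.35 | 1.70 | 1.72 | 1.65 | 1.68 |
| 2 | 0.49 | 0.53 | 1.70 | 1.72 | 1.57 | 1.62 |
| 3 | 0.25 | 0.26 | 0.88 | 0.86 | 1.54 | 1.56 |
| 4 | 0.19 | 0.19 | 0.63 | 0.63 | 1.73 | 1.75 |
| 5 | 0.22 | 0.23 | 0.65 | 0.65 | 1.54 | 1.53 |
| 6 | 0.36 | 0.39 | 0.87 | 0.92 | 1.57 | 1.56 |
| 7 | 0.67 | 0.69 | 1.25 | 1.35 | 1.65 | 1.63 |
| 8 | 1.15 | 1.14 | 1.60 | 1.66 | 1.72 | 1.74 |

All 27 reported values are within 10% of the predictions. Each is a sample variance from 1,000 replications, and so has a relative standard error of roughly 4.5%.

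The formula also gives the limit of the method. We have $V(\{1\})\approx43358$ and $V(\{4\})\approx6323$, while $V(S)=V_0=4725$. Permuting at every state removes 89% of the asymptotic variance when $v=1$, and only 25% when $v=4$.

## REFERENCES

Anari, N. 2026. Sampling directed Eulerian tours in $\tilde O(m^{3/2})$ time. arXiv:2605.29566.

arXiv:2612.42987. Transition counts, stationary responses and the bootstrap for countable Markov chains. Preprint.

Calvin, J. M., P. W. Glynn, and M. K. Nakayama. 1999. On the small-sample optimality of multiple-regeneration estimators. In *Proceedings of the 1999 Winter Simulation Conference*, 655–661.

Calvin, J. M., P. W. Glynn, and M. K. Nakayama. 2006. The semi-regenerative method of simulation output analysis. *ACM Transactions on Modeling and Computer Simulation* 16:280–315.

Calvin, J. M., and M. K. Nakayama. 1997. A new variance-reduction technique for regenerative simulations of Markov chains. In *Proceedings of the 1997 Winter Simulation Conference*.

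Calvin, J. M., and M. K. Nakayama. 1998. Using permutations in regenerative simulations to reduce variance. *ACM Transactions on Modeling and Computer Simulation* 8:153–193.

Calvin, J. M., and M. K. Nakayama. 2000a. Central limit theorems for permuted regenerative estimators. *Operations Research* 48:776–787.

Calvin, J. M., and M. K. Nakayama. 2000b. Simulation of processes with multiple regeneration sequences. *Probability in the Engineering and Informational Sciences* 14:179–201.

Clark, A., L. Bushnell, and R. Poovendran. 2014. A supermodular optimization framework for leader selection under link noise in linear multi-agent systems. *IEEE Transactions on Automatic Control* 59:283–296.

Crane, M. A., and D. L. Iglehart. 1975. Simulating stable stochastic systems, III: Regenerative processes and discrete-event simulations. *Operations Research* 23:33–45.

Efron, B., and C. Stein. 1981. The jackknife estimate of variance. *Annals of Statistics* 9:586–596.

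Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45:634–652.

Glynn, P. W., and D. L. Iglehart. 1987. A joint central limit theorem for the sample mean and regenerative variance estimator. *Annals of Operations Research* 8:41–55.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19:293–325.

Kandel, D., Y. Matias, R. Unger, and P. Winkler. 1996. Shuffling biological sequences. *Discrete Applied Mathematics* 71:171–185.

Kipnis, C., and S. R. S. Varadhan. 1986. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics* 104:1–19.

Lyons, T. J., and W. Zheng. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158:249–271.

Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14:265–294.
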